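# The Complexity of Refuting Similarity in Finite-State Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity refutation asks for a proof that the output distributions of two probabilistic programs are far apart in Kantorovich distance. We study its complexity for finite-state programs, with or without conditioning. For loop-free programs, equivalence and total variation distance can be computed in the counting hierarchy. In contrast, we show that approximating the Kantorovich distance within a factor $1+N^{-\gamma}$ is PSPACE-complete. Here $N$ is the program size, $\gamma>0$ is any constant, the number of outputs may grow with $N$, and the metric is $\ell_p$ for any rational $p\ge1$ or $p=\infty$. Hardness needs neither loops nor conditioning. The proof places the rounds of an interactive proof at separated length scales, so that the Lipschitz condition prevents the prover from seeing future coins. We also show that the exact problem for $\ell_1$ is PSPACE-complete for loop-free programs with two outputs, and EXP-complete for programs with loops and three outputs.

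## 1 Introduction

*Probabilistic programs and conditioning.* A probabilistic program (PP) draws random samples and may reweight its runs through `observe` and `score` statements. After normalization, it defines a distribution over its outputs. Comparing two such distributions is a basic task when one validates a sampler or a program transformation.

*Refuting similarity.* Chatterjee, Goharshady, Novotný and Žikelić [1,2] treat two such comparisons with one proof rule. *Equivalence refutation* shows that the distributions differ, by finding a function $f$ with different expectations under them. *Similarity refutation* also requires $f$ to be 1-Lipschitz, and the difference of expectations then bounds the Kantorovich distance from below. Their tool refutes equivalence on 34 benchmarks and bounds the distance on 26 [1]. No guarantee is given on how close these bounds are to the true distance.

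*The question.* What does the Lipschitz requirement cost, if the bound is to be nearly tight? Consider loop-free programs over bounded integers. An exact inference engine decides their equivalence, and it evaluates an optimal witness for total variation distance. Since inference determines both distributions, one might expect it to give a good estimate of the Kantorovich distance too. We show that it does not, even when nested to any fixed depth, unless PSPACE equals the counting hierarchy CH.

**Our contributions.** All results concern finite-state PPs.

1. *Hardness of approximation.* Approximating the Kantorovich distance within a factor $1+N^{-\gamma}$ is PSPACE-hard for loop-free, conditioning-free PPs, for every $\gamma>0$ and every $\ell_p$ metric with $p$ rational or infinite (Theorem 2). This is our main result. The instances have polynomially many outputs, each with polynomially many bits.
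2. *A limit of the proof rule.* Unless PSPACE = CH, witnesses $f$ of this accuracy for $\ell_1$ cannot always be computed by polynomial-size circuits, even with an oracle from CH (Cor. 1).
3. *Matching upper bounds.* The approximate problem stays in PSPACE when loops and conditioning are allowed (Theorem 3).
4. *The exact problem.* For $\ell_1$, it is PSPACE-complete without loops and EXP-complete with loops. Two and three outputs suffice, respectively (Theorem 4).

The table summarizes the results for $\ell_1$.

| Task | Loop-free | With loops |
|---|---|---|
| Equivalence | in CH | PSPACE-complete |
| Distance within a factor $1+N^{-\gamma}$ | **PSPACE-complete** | PSPACE-complete |
| Distance, exactly | PSPACE-complete | EXP-complete |

*Related work.* Equivalence [3] and differential privacy [4] of loop-free programs lie in CH, and loops raise the latter to PSPACE [5]. Separating large from small total variation distance between circuits is complete for statistical zero knowledge [6]. Exact total variation distance between product distributions is #P-hard [7], and so is exact optimal transport from a product distribution [8]. We know of no earlier hardness result beyond CH for approximating the Kantorovich distance between loop-free samplers.

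Our results on the exact problem adapt familiar ideas: succinct encodings [9], the P-completeness of maximum flow [10], and the layout of formulas in grids [11]. These reductions produce at best exponentially small gaps, so they do not give our main result.

That result starts from the interactive proof for PSPACE of Shamir [12] and Shen [13]. Interactive proofs have been used before to show PSPACE-hardness of approximation for stochastic optimization [14] and for no-signalling games [15]. In those problems, the restriction on what a player knows is part of the input, whereas a transport problem has no rounds or players. The idea that widely separated coordinate weights induce a triangular structure in optimal transport is due to Carlier, Galichon and Santambrogio [16]. We impose such a structure on the slopes of a dual function.

## 2 Preliminaries

*Syntax.* We use the imperative PPs of [1], restricted to be *finite-state*. Each variable holds an integer of a declared bit length, and sampling is from fair coins. Guards, updates and scores are given by Boolean circuits, and scores are non-negative fixed-point binary numbers. The size of a PP includes the number of bits in its state. A PP is *loop-free* if its control flow graph is acyclic, apart from the terminal self-loop.

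A Boolean circuit is a straight-line program in polynomial arithmetic, with NAND written as $1-xy$. Our hard instances therefore also lie in the polynomial fragment handled by [1].

*Semantics.* The weight $W$ of a run is the product of its scores, or $0$ if it violates an observation. As in [1], PPs are assumed to terminate almost surely and to satisfy $0<\mathbb E[W]<\infty$. The *normalized output distribution* is
$$\mu(x)=\mathbb E\big[W\cdot\mathbf 1\{\text{output}=x\}\big]\big/\,\mathbb E[W].$$
We write $k$ for the number of outputs and $n$ for their bit length. Translating the outputs of both programs changes no distance, so our constructions use negative values freely.

*Kantorovich distance.* Throughout, $p\ge 1$ is a fixed rational or $\infty$. For distributions $\mu^1,\mu^2$ on $\mathbb Z^k$,
$$\mathcal K_p(\mu^1,\mu^2)=\sup\big\{\mathbb E_{\mu^1}f-\mathbb E_{\mu^2}f \;:\; |f(x)-f(x')|\le\|x-x'\|_p\text{ for all }x,x'\big\}.$$
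This equals the least expected distance over all couplings [17]. A 1-Lipschitz function on a subset extends to the whole space, so it suffices to define $f$ on the supports.

*Complexity.* The counting hierarchy is $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots\subseteq\mathrm{PSPACE}$. QBF is the PSPACE-complete problem of evaluating quantified Boolean formulas. We write $z^+=\max(z,0)$.

## 3 Similarity Refutation Problem

Let $P^1,P^2$ be PPs of total size $N$, with the same output variables and with normalized output distributions $\mu^1,\mu^2$. We abbreviate $\mathcal K_p=\mathcal K_p(\mu^1,\mu^2)$.

**Problem.** Given $P^1,P^2$ and a rational $\varepsilon>0$, the problem $\mathrm{Sim}_p$ asks whether $\mathcal K_p\ge\varepsilon$. For a constant $\gamma>0$, the problem $\mathrm{GapSim}_p^\gamma$ asks the same under the promise that either $\mathcal K_p\ge\varepsilon$ or $\mathcal K_p<\varepsilon/(1+N^{-\gamma})$.

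For comparison, we record what counting achieves. Part (iii) uses the shifted-grid estimate of [18,19].

**Proposition 1 (proof in Appendix A).** *For loop-free PPs, possibly with conditioning, the following can be computed in polynomial time with an oracle from CH:*

1. *the total variation distance, and hence equivalence;*
2. *$\mathcal K_p$, if $k=1$;*
3. *an approximation of $\mathcal K_1$ within a factor $2k(n+1)$.*

## 4 Hardness of Approximate Refutation

We first express an interactive proof as a system of linear inequalities. We then turn any such system into a pair of PPs.

### 4.1 Staged Systems

**Definition 1 (Staged system).** A *staged system* consists of:

- independent uniform coins $r=(r_1,\dots,r_m)\in\{0,\dots,q-1\}^m$;
- variables $y_0,\dots,y_{d-1}$ with *stages* $\sigma(j)\in\{1,\dots,m\}$, where $\sigma(0)=1$;
- constraints $\langle v_c(r),y\rangle\le0$ for $c=1,\dots,C$.

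The numbers $q$ and $C$ are powers of two. The vectors $v_c(r)\in\{-1,0,1\}^d$ are nonzero and are computed by a given circuit. The number of nonzero entries of $v_c(r)$ depends only on $c$.

A *policy* is a map $r\mapsto y(r)\in\mathbb R^d$ in which $y_j$ depends only on the coins $r_i$ with $i<\sigma(j)$. In particular, $y_0$ is constant. The *violation* of a policy is
$$V(y)=\sum_{c=1}^C\mathbb E_r\,\langle v_c(r),y(r)\rangle^+ .$$
The system is *satisfiable* if some $\{0,1\}$-valued policy has $y_0=1$ and $V(y)=0$. It is *robustly unsatisfiable* if every real-valued policy has $V(y)\ge y_0/2$.

**Example 1 (Running example).** Let $m=q=2$, with the constraints $y_1+y_2\le y_0$ and $y_0\le y_{1+r_1}$. If $y_1,y_2$ have stage 2, they may look at $r_1$, and the system is satisfiable. If they have stage 1, then
$$V(y)\ge\tfrac12(y_1+y_2-y_0)+\tfrac12(y_0-y_1)+\tfrac12(y_0-y_2)=y_0/2,$$
so the system is robustly unsatisfiable.

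**Lemma 1.** *From a quantified Boolean formula $\Phi$ one can construct, in polynomial time, a staged system with $m,q,d,C$ polynomial in $|\Phi|$. It is satisfiable if $\Phi$ is true and robustly unsatisfiable otherwise.*

*Proof.* We may assume that $\Phi=Q_1z_1\cdots Q_lz_l\,\psi$, where $\psi$ is a CNF in which each variable occurs at most three times. To achieve this, replace occurrences by innermost existential copies, tied to the original by a cycle of implications. The usual arithmetization $\tilde\psi$ then has degree at most 3 in each variable.

*The protocol.* Following [13], consider the operators
$$\forall z:\ F\mapsto F|_{0}\,F|_{1},\qquad \exists z:\ F\mapsto1-(1-F|_0)(1-F|_1),\qquad \mathsf Lz:\ F\mapsto(1-z)F|_0+zF|_1,$$
where $F|_b$ sets $z=b$. Form the expression
$$Q_1z_1\,\mathsf Lz_1\;Q_2z_2\,\mathsf Lz_1\mathsf Lz_2\;\cdots\;Q_lz_l\,\mathsf Lz_1\cdots\mathsf Lz_l\;\tilde\psi,$$
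and let $m$ be its number of operators. Let $F_i$ be the polynomial obtained by deleting the first $i$ operators. Then $F_0$ is the truth value of $\Phi$, and every $F_i$ has degree at most 3 in each variable.

Work over the field $\mathbb F_q$, where $q$ is a power of two with $6m\le q<12m$. Round $i$ assigns the coin $r_i$ to the variable of operator $i$, overwriting any earlier value. Let $\mathcal H$ be the set of the $q^4$ univariate polynomials of degree at most 3.

Let $h_i^*\in\mathcal H$ be $F_i$ as a polynomial in the variable of operator $i$, with the other variables at their current values. For $h\in\mathcal H$, let $O_i(h)\in\mathbb F_q$ be the result of applying operator $i$ to $h$. For $\mathsf L$, we evaluate at the value that its variable had before round $i$. Both $h_i^*$ and $O_i$ depend only on $r_1,\dots,r_{i-1}$, and $O_i$ is computable in polynomial time. Let $\Psi(r)$ be $\tilde\psi$ at the final assignment. By construction,
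$$O_1(h_1^*)=F_0,\qquad O_{i+1}(h_{i+1}^*)=h_i^*(r_i),\qquad \Psi(r)=h_m^*(r_m).\tag{1}$$

*The system.* Besides $y_0$, take a variable $y_{i,h}$ of stage $i$ for each $i\le m$ and $h\in\mathcal H$. It represents the probability that the prover sends $h$ in round $i$. The constraints are:

- (S1) $y_{i,h}\ge0$;
- (S2) $\sum_h y_{i,h}\le y_0$;
- (S3) $y_{1,h}\le0$ for each $h$ with $O_1(h)\ne1$;
- (S4) $y_{i+1,h}\le\sum\{y_{i,h'}: h'(r_i)=O_{i+1}(h)\}$ for $i<m$;
- (S5) $y_0\le\sum\{y_{m,h'}: h'(r_m)=\Psi(r)\}$.

Each sum in (S4) and (S5) has exactly $q^3$ terms. We repeat constraints until their number is a power of two, which can only increase $V$.

If $\Phi$ is true, set $y_0=1$ and $y_{i,h}=\mathbf 1\{h=h_i^*\}$. By (1), all constraints hold.

Suppose that $\Phi$ is false, and let $y$ be any policy. Put $\alpha_i=\mathbb E\,y_{i,h_i^*}$ for $i\le m$, and $\alpha_{m+1}=y_0$. Since $O_1(h_1^*)=0$, the value $\alpha_1$ is at most the total violation of (S3).

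Let $V_i$ be the total violation of the constraints (S4) with index $i$, or of (S5) if $i=m$. Let $V_i'$ be that of (S1) and (S2) with index $i$. By (1),
$$\alpha_{i+1}\le V_i+\mathbb E\sum_{h:\,h(r_i)=h_i^*(r_i)}y_{i,h}.$$
Neither $y_{i,h}$ nor $h_i^*$ depends on $r_i$, and distinct elements of $\mathcal H$ agree on at most three points. Averaging over $r_i$ gives
$$\alpha_{i+1}\le V_i+\alpha_i+\frac3q\,\mathbb E\sum_hy_{i,h}^+\le V_i+\alpha_i+\frac3q\,(y_0+V_i').$$
Summing over $i$ yields $y_0\le V(y)+3my_0/q$. Hence $V(y)\ge y_0/2$ when $y_0\ge0$. For $y_0<0$ this is trivial. ∎

### 4.2 From Staged Systems to Programs

We encode $y_j$ as the average slope of $f$ in coordinate $j$, over a box whose side shrinks with the stage of $y_j$. The coins are written into further coordinates, at scales that interleave with these sides. Changing a later coin moves a point by much less than the side of the box, so it barely affects the slope. Changing an earlier coin moves the point far enough for the slope to change.

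*Parameters.* Given a staged system, let $M$ be the least power of two with $M\ge4d$, and put
$$\theta=\frac1{2CM},\qquad\Delta=\frac1{8dC},\qquad B=\frac1C\sum_{c=1}^C\|v_c(r)\|_p .$$
The number $B$ does not depend on $r$, and $B\le d$. Let $R$ be the least power of two such that
$$\eta:=\frac{2d\,(d+2q+C)}{R}\le\frac\Delta8 .$$
The *side* of stage $i$ is $s_i=R^{m+1-i}$. For $c\in\{0,\dots,C\}$, the *tag* of $(r,c)$ is
$$\tau(r,c)=M\cdot(R^{m-1}r_1,\;R^{m-2}r_2,\;\dots,\;r_m,\;c).$$

*The programs.* For $b\in\{1,2\}$, the program $P^b$ is shown below. Here $e_j$ is the $j$-th unit vector and $[\cdot]$ is an indicator.

```
r_i := uniform{0, ..., q-1}              for each i
a_j := uniform{0, ..., s_σ(j) - 1}       for each j
if prob(θ):
    return ( τ(r,0),  M·(a + [b=1]·e_0) )
else:
    c := uniform{1, ..., C}
    t := uniform{0, ..., M/2 - 1}
    return ( τ(r,c),  M·a + (2t + [b=2])·v_c(r) )
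```

All ranges and $1/\theta$ are powers of two. The programs are therefore loop-free and conditioning-free, and their size is polynomial in $m,q,d,C$ and the size of the circuit.

The first branch rewards a positive slope in direction $e_0$. The second places mass of $\mu^1$ and $\mu^2$ alternately along lines in direction $v_c(r)$. A function collects the full reward on such a line only if it does not rise along it.

**Theorem 1 (Scale encoding).** *If the staged system is satisfiable, then $\mathcal K_p\ge(1-\theta)B+\Delta$. If it is robustly unsatisfiable, then $\mathcal K_p\le(1-\theta)B+\Delta/4$.*

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_p$, so that $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$.

*Satisfiable case.* Let $y$ be a satisfying $\{0,1\}$-valued policy, and put $g(r)=y(r)/(4d)$. Both $\|g(r)\|_1$ and $\|g(r)-g(r')\|_1$ are at most $1/4$.

For the tag $\tau(r,0)$, define $f(\tau(r,0),x)=\langle g(r),x\rangle$. For $c\ge1$, write $v=v_c(r)$ and $\kappa=\|v\|+\langle g(r),v\rangle$. Since $-1/4\le\langle g(r),v\rangle\le0$, we have $0\le\kappa\le d$. On points $x=Ma+uv$ with $a\in\mathbb Z^d$ and $u\in\mathbb Z$, define
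$$f(\tau(r,c),x)=\langle g(r),x\rangle-\kappa\cdot\mathbf 1\{u\text{ is odd}\}.$$
This is well defined, because $M$ is even and so $u$ has the parity of $x_j$ for any $j$ with $v_j\ne0$.

We check the Lipschitz condition for two support points $(\tau(r,c),x)$ and $(\tau(r',c'),x')$ at distance $\rho$. If they have the same tag and $c=0$, it is immediate. Three cases remain.

1. *Same tag, and $x-x'\in\mathbb Rv$.* Then $x-x'$ is an integer multiple of $v$. A step by $v$ from even to odd $u$ changes $f$ by $-\|v\|$. A step from odd to even changes it by $\|v\|+2\langle g(r),v\rangle\in[0,\|v\|]$. Adding up the steps gives a change of at most $\rho$ in absolute value.

2. *Same tag, and $x-x'\notin\mathbb Rv$.* Then $x-x'=Mz+uv$ with $z\in\mathbb Z^d\setminus\mathbb Rv$. If $z_j\ne0=v_j$ for some $j$, then $\rho\ge M$. Otherwise there are $j,j'$ in the support of $v$ with $z_jv_j\ne z_{j'}v_{j'}$. The numbers $Mz_jv_j+u$ and $Mz_{j'}v_{j'}+u$ then differ by at least $M$, so $\rho\ge M/2$. In both cases $f$ changes by at most $\rho/4+d\le\rho$.

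3. *Different tags.* Then $\rho\ge M$, and $f$ changes by at most
$$|\langle g(r),x-x'\rangle|+|\langle g(r)-g(r'),x'\rangle|+d .$$
The first and last terms are each at most $\rho/4$. The middle term vanishes if $r=r'$. Otherwise let $i$ be the first index with $r_i\ne r_i'$, so that $\rho\ge MR^{m-i}$. The vectors $g(r)$ and $g(r')$ differ only in coordinates $j$ with $\sigma(j)>i$. For these, $|x_j'|\le Ms_{\sigma(j)}\le MR^{m-i}\le\rho$. Hence the middle term is also at most $\rho/4$.

So $f$ is 1-Lipschitz. Run both programs on the same samples. The value of $f$ at the output of $P^1$ exceeds its value at the output of $P^2$ by $M/(4d)$ in the first branch, and by $\|v_c(r)\|$ in the second. Therefore
$$\mathcal K_p\ge\theta M/(4d)+(1-\theta)B=\Delta+(1-\theta)B.$$

*Robustly unsatisfiable case.* Let $f$ be any 1-Lipschitz function on the whole output space. For $v\in\{-1,0,1\}^d$, define its average slope
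$$G_{r,c}(v)=\frac1M\,\mathbb E_a\Big[f\big(\tau(r,c),M(a+v)\big)-f\big(\tau(r,c),Ma\big)\Big].$$

*Step 1: the slope is almost linear in $v$.* Let $D_j(a)$ be the expression in brackets for $v=e_j$, divided by $M$. Then $|D_j|\le1$. Split $v$ into at most $d$ signed unit steps. The step in coordinate $j$ contributes $v_j\,\mathbb E_aD_j(a+w)$ for some $w\in\{-1,0,1\}^d$. Every side of the box is at least $R$, so the laws of $a$ and $a+w$ are within total variation distance $d/R$. Hence
$$\Big|G_{r,c}(v)-\sum_jv_j\,G_{r,c}(e_j)\Big|\le2d^2/R .$$

*Step 2: the slope almost ignores later coins.* Let $i=\sigma(j)$. The average over $a_j$ telescopes. Thus $Ms_i\,G_{r,c}(e_j)$ is the average of $f$ on the face $a_j=s_i$ minus its average on the face $a_j=0$.

Let $r^{(i)}$ be $r$ with $r_i,\dots,r_m$ replaced by $0$. Then
$$\|\tau(r,c)-\tau(r^{(i)},0)\|\le M(2q+C)R^{m-i}=Ms_i\,(2q+C)/R .$$
Define $y_j(r)=G_{r^{(i)},0}(e_j)$. This defines a policy. The Lipschitz condition, applied on both faces, gives
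$$|G_{r,c}(e_j)-y_j(r)|\le2(2q+C)/R.$$
Together with Step 1, for all $r$, all $c\in\{0,\dots,C\}$ and all $v$,
$$|G_{r,c}(v)-\langle v,y(r)\rangle|\le\eta.\tag{2}$$

*Step 3: a positive slope loses reward.* Fix $r$ and $c\ge1$, and let $v=v_c(r)$. Let $E_{r,c}$ be the average over $a$ and $t$ of
$$f\big(\tau(r,c),Ma+2tv\big)-f\big(\tau(r,c),Ma+(2t+1)v\big).$$
Walk from $Ma$ to $Ma+Mv$ in steps of $v$. The $M/2$ steps from even to odd lower $f$ by $E_{r,c}$ on average. Each of the other $M/2$ steps raises it by at most $\|v\|$. So $2G_{r,c}(v)\le\|v\|-E_{r,c}$. Since also $E_{r,c}\le\|v\|$,
$$E_{r,c}\le\|v\|-2\,G_{r,c}(v)^+.\tag{3}$$

*Step 4: summing up.* Use (3), then (2), together with $2(1-\theta)\ge1$ and $\theta M=1/(2C)$:
$$\begin{aligned}
\mathbb E_{\mu^1}f-\mathbb E_{\mu^2}f
&=\theta M\,\mathbb E_rG_{r,0}(e_0)+\frac{1-\theta}C\sum_c\mathbb E_rE_{r,c}\\
&\le\frac{y_0+\eta}{2C}+(1-\theta)B-\frac{V(y)}C+\eta .
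\end{aligned}$$
Since $V(y)\ge y_0/2$, this is at most $(1-\theta)B+2\eta\le(1-\theta)B+\Delta/4$. ∎

**Example 2.** The two versions of Example 1 give program pairs that differ only in the range of $a_1$ and $a_2$. With range $R$, the witness can use different slopes for $r_1=0$ and $r_1=1$. With range $R^2$ it cannot, and the distance is smaller by at least $3\Delta/4$.

### 4.3 Consequences for Similarity Refutation

**Theorem 2 (Hardness of approximation).** *For every $\gamma>0$, and every rational $p\ge1$ or $p=\infty$, the problem $\mathrm{GapSim}_p^\gamma$ is PSPACE-hard, even for loop-free, conditioning-free PPs.*

*Proof.* Apply Lemma 1 and Theorem 1. The number $B$ is an average of $p$-th roots of known integers, and it equals $1$ for $p=\infty$. We can therefore compute a rational $\varepsilon$ with
$$(1-\theta)B+3\Delta/4\le\varepsilon\le(1-\theta)B+\Delta .$$
If $\Phi$ is true, then $\mathcal K_p\ge\varepsilon$. Otherwise $\mathcal K_p\le\varepsilon-\Delta/2$. Since $\varepsilon\le d+1$, this gives $\mathcal K_p<\varepsilon/(1+\delta)$ for $\delta=\Delta/(2d+2)$.

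The number $1/\delta$ is polynomial in $|\Phi|$. Pad the programs with `skip` instructions until $N^{-\gamma}\le\delta$. ∎

The similarity rule of [1] uses supermartingales to bound the two expectations of $f$. The distance that it certifies is thus at most $|\mathbb E_{\mu^1}f-\mathbb E_{\mu^2}f|$. The next result applies however the supermartingales are represented.

**Corollary 1 (No small near-optimal witnesses).** *Fix $\gamma>0$ and an oracle $A\in\mathrm{CH}$. Suppose that every loop-free, conditioning-free pair has an $\ell_1$-witness $f$ with the following properties:*

- *$f$ is 1-Lipschitz on the output range;*
- *$f$ is computed in fixed-point binary by an $A$-oracle circuit of size polynomial in $N$;*
- *$|\mathbb E_{\mu^1}f-\mathbb E_{\mu^2}f|\ge\mathcal K_1/(1+N^{-\gamma})$.*

*Then PSPACE = CH.*

*Proof.* We solve $\mathrm{GapSim}_1^\gamma$ on such pairs, taking $\gamma$ rational without loss of generality, since decreasing it weakens the hypothesis. Guess the circuit and check the Lipschitz condition with a $\mathrm{coNP}^A$ query. Compute both expectations with $\#\mathrm P^A$ queries. Accept if they differ by at least $\varepsilon/(1+N^{-\gamma})$. This places a PSPACE-hard problem in CH. ∎

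By contrast, the indicator of $\mu^1(x)>\mu^2(x)$ is an optimal witness for total variation distance, and one level of counting evaluates it.

## 5 Upper Bounds and Exact Refutation

Loops and conditioning do not make the approximate problem any harder.

**Theorem 3 (Upper bounds, proof in Appendix B).** *For finite-state PPs with loops and conditioning, $\mathcal K_p$ can be computed to additive error $2^{-j}$ in space polynomial in $N+j$, and equivalence is in PSPACE. Moreover, $\mathrm{Sim}_1$ is in EXP, and it is in PSPACE for loop-free PPs.*

With Theorem 2, this shows that $\mathrm{GapSim}_p^\gamma$ is PSPACE-complete, both with and without loops. Equivalence with loops is PSPACE-hard, since a deterministic finite-state program can simulate a polynomial-space machine.

For the exact problem, loops do matter, because they produce doubly exponentially small probabilities.

**Theorem 4 (Exact refutation, proof in Appendix C).** *$\mathrm{Sim}_1$ is PSPACE-complete for loop-free PPs with two outputs. It is EXP-complete for finite-state PPs with loops and three outputs. Both lower bounds hold without conditioning.*

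By Proposition 1, two outputs are necessary for the first statement unless PSPACE = CH.

## 6 Conclusion

For loop-free finite-state programs, equivalence is a counting problem. Estimating the Kantorovich distance to inverse-polynomial relative accuracy is PSPACE-complete, exactly as for programs with loops and conditioning. The difference comes from the Lipschitz condition, which can enforce the order of moves in an interactive proof.

We leave three questions open. The first is approximation within a constant factor, which lies between Theorem 2 and Proposition 1. The second is approximation with a fixed number of outputs. The third is approximation with an error relative to the diameter of the output space, which is exponential in our instances.

# Technical Appendix

## A Proof of Proposition 1

Translate the outputs into $\{0,\dots,2^n-1\}^k$. A loop-free run uses polynomially many coins and scores. After clearing denominators, $\mu^b(S)=N_b(S)/Z_b$, where $Z_b$ and $N_b(S)$ are #P quantities for any polynomial-time decidable set $S$. Put $\nu=\mu^1-\mu^2$. Then $Z_1Z_2\,\nu(S)$ is an integer computable with a #P oracle. An exponential sum of absolute values of such integers needs one further level of counting.

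The total variation distance is $\frac12\sum_x|\nu(x)|$. For $k=1$ we have $\mathcal K_p=\sum_t|\nu(\{x\le t\})|$. This proves the first two parts.

For the third, let $z$ be uniform in $\{0,\dots,2^n-1\}^k$. The level-$i$ cell of $x$ is $\lfloor(x+z)/2^i\rfloor$, taken coordinatewise. Define
$$T=\sum_{i=0}^n2^i\,\mathbb E_z\sum_{\text{level-}i\text{ cells }S}|\nu(S)|.$$
Two points $x,x'$ lie in different level-$i$ cells with probability at most $\|x-x'\|_1/2^i$. Applying this to an optimal coupling gives $T\le2(n+1)\mathcal K_1$.

Conversely, for each $z$, move the imbalance of each level-$i$ cell from its corner to the corner of its parent. This costs at most $k2^i$ per unit of mass. Level $n+1$ has a single cell, whose imbalance is zero. Hence $\mathcal K_1\le kT$. ∎

## B Proof of Theorem 3

We use two published facts.

- Graph reachability, integer arithmetic and matrix inversion are in uniform NC [20].
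- Minimum-weight perfect matching in bipartite graphs with polynomially bounded integer weights has uniform circuits of quasi-polynomial size and polylogarithmic depth [21].

All these problems are thus solvable in polylogarithmic space. On exponentially large instances they need polynomial space. A constant number of such computations can be composed by recomputing intermediate bits on demand.

*Output distributions.* Give each transition its probability multiplied by its weight. Keep only the non-terminal states that lie on a path of positive weight from the initial state to a terminal state. Let $A$ be the weighted transition matrix on these states.

Every entry of $\sum_tA^t$ is finite. Otherwise, attaching a fixed prefix and suffix to the corresponding paths would give $\mathbb E[W]=\infty$. Hence this sum equals $(I-A)^{-1}$. The exact rational values $\mu^b(x)$, which have exponential length, can therefore be computed in polynomial space.

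Comparing these values decides equivalence. Solving the transport linear program on them decides $\mathrm{Sim}_1$ in exponential time.

*Approximation.* Round both distributions to multiples of $1/Q$, by rounding their cumulative sums. This changes $\mathcal K_p$ by $O(2^{kn}\cdot k2^n/Q)$, which is at most $2^{-j-1}$ for a suitable $Q=2^{\mathrm{poly}(N+j)}$. Approximate all distances within $2^{-j-1}$ by multiples of $2^{-j-2}$.

Each rounded distribution is uniform on a list of $Q$ points. By Birkhoff's theorem, the optimal transport cost is $1/Q$ times the weight of a minimum perfect matching between the two lists. The graph and its integer weights have size $2^{\mathrm{poly}(N+j)}$, so the second fact applies.

*Loop-free programs.* For $p=1$, take $Q=Z_1Z_2$ as in Appendix A. No rounding is needed, and we obtain $\mathcal K_1$ exactly. ∎

## C Proof of Theorem 4

The upper bounds are in Theorem 3. Both lower bounds use the following construction.

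Let $\pi$ be a finitely supported distribution on edges of the grid $\mathbb Z^k$, and let $s,t$ be adjacent grid points. Let $\lambda$ be the least $\pi$-mass of a cut separating $s$ from $t$. Define two programs:

- With probability $1/2$, $P^1$ outputs $2s$ and $P^2$ outputs $2t$.
- Otherwise, draw $\{u,v\}\sim\pi$. Then $P^1$ outputs $2u$ or $2v$ with equal probability, and $P^2$ outputs $u+v$.

**Lemma 2.** *For these programs, $\mathcal K_1=(3-\lambda)/2$.*

*Proof.* Let $f$ be 1-Lipschitz, and put $x_u=f(2u)$. Then $f(u+v)\ge\max(x_u,x_v)-1$. So the edge $\{u,v\}$ contributes at most $1-|x_u-x_v|/2$. Integrating over the level sets of $x$ gives $\mathbb E_\pi|x_u-x_v|\ge\lambda|x_s-x_t|$. Since $|x_s-x_t|\le2$ and $\lambda\le1$,
$$\mathbb E_{\mu^1}f-\mathbb E_{\mu^2}f\le\tfrac12+\tfrac12|x_s-x_t|\,(1-\lambda/2)\le(3-\lambda)/2.$$

For equality, take a minimum cut $S\ni s$. Set $f(2u)=2\cdot\mathbf 1\{u\in S\}$ and $f(u+v)=\max(f(2u),f(2v))-1$.

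Two distinct doubled vertices, or two distinct midpoints, are at distance at least 2, and their values differ by at most 2. A doubled vertex and a midpoint are at odd distance, and their values differ by at most 3. Their distance is 1 only if the vertex is an endpoint of that edge, and then the values differ by 1. So $f$ is 1-Lipschitz. ∎

*Loop-free programs with two outputs.* For a quantified Boolean formula, we build a subgraph of a rectangle $[0,L]\times[0,H]$. Its terminals $(0,0)$ and $(L,0)$ are connected exactly when the formula is true. The construction is recursive, and in the last two cases $L,H$ are the dimensions of the two subgraphs.

- For a fully instantiated matrix, take $L=1$ and $H=0$. The single edge is present if the matrix is true.
- For $\forall$, place the two subgraphs at offsets $(0,0)$ and $(L+1,0)$, and join their adjacent terminals.
- For $\exists$, place them at offsets $(1,0)$ and $(1,H+1)$. Add vertical paths from height $0$ to $H+1$ in columns $0$ and $L+2$. Join the two left terminals to the first path and the two right terminals to the second.

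Finally, put $s=(0,0)$, and extend the right terminal down to row $-1$ and along that row to $t=(0,-1)$. Membership of an edge in this graph is decidable in polynomial time, by descending the recursion.

To sample from $\pi$, draw a uniform grid edge from a large enough box. Replace it by a fixed edge of the graph if it is not a member. This needs no loop, and the support of $\pi$ is the whole graph. So $\lambda=0$ exactly when the formula is false. By Lemma 2, this is equivalent to $\mathcal K_1\ge3/2$.

*Programs with loops and three outputs.* Evaluating a succinctly described circuit is EXP-complete [22]. We may assume that gate $0$ is the constant true, that gates $1,\dots,G$ are NAND gates in topological order, and that $G$ is the output. Put $\beta=1/32$.

We build a weighted multigraph with vertices $g$ and $\bar g$ for each gate, where gate $0$ has the vertices $s$ and $t$. Let gate $g$ have inputs $a$ and $b$. For each pair $(u,v)\in\{a,\bar a\}\times\{b,\bar b\}$, add one vertex joined to $u,v,s$ and one joined to $u,v,t$. These 24 edges have weight $\beta^g$. The vertex joined to $\bar a,\bar b,s$ is $g$, and the vertex joined to $a,b,t$ is $\bar g$. Also add an edge $\{s,t\}$ of weight $\frac6{31}\beta^G$ and an edge $\{s,G\}$ of weight $\beta^{G+1}$.

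Consider the cut that puts each new vertex on the side of the majority of its three predecessors. It evaluates the circuit, with the side of $s$ meaning true. At each gate exactly six of the 24 edges are cut.

Any other cut has a first gate $g$ at which it differs. It pays at least $\beta^g$ more there, and it saves at most $\frac{24}{31}\beta^g$ on later edges. So the evaluating cut is minimum, and its weight is
$$6\sum_{g=1}^G\beta^g+\tfrac6{31}\beta^G+\beta^{G+1}\mathbf 1\{\text{output false}\}=\tfrac6{31}+\beta^{G+1}\mathbf 1\{\text{output false}\}.$$

Next we lay this graph out in $\mathbb Z^3$. Number its vertices with $s=0$ and $t=1$, and its edges $1,\dots,E$. Vertex $u$ becomes the path from $(u,0,0)$ to $(u,E,0)$, with edges of weight 1. Edge $e=\{u,v\}$ becomes the path
$$(u,e,0),\ (u,e,1),\ \dots,\ (v,e,1),\ (v,e,0),$$
whose edges all have the weight of $e$. A cut of weight less than 1 splits no vertex path. Hence the minimum cut between the adjacent points $(0,0,0)$ and $(1,0,0)$ has the same weight as before.

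To sample from $\pi$, draw one of $2^h$ grid edges covering the layout, uniformly, with $h$ polynomial. Keep it with probability equal to its weight, and otherwise output a fixed edge disjoint from the layout. A finite-state loop realizes the probability $\beta^g$ by counting $5g$ fair coins, and the probability $6/31$ by rejection.

Then $\lambda$ is $2^{-h}$ times the minimum cut weight. By Lemma 2, $\mathcal K_1\ge\frac12\big(3-\frac6{31}2^{-h}\big)$ holds exactly when the circuit outputs true. ∎
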